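# Capacity Allocation Markets: Universality, Quasi-Polynomial Approximation, and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which markets arise from multicommodity flow in directed networks. Every Eisenberg-Gale market with $k$ agents and rational constraint coefficients has exactly the same feasible utilities as the capacity allocation market of a directed acyclic network with $k$ source-sink pairs. Thus the full-dimensional $k$-commodity flow regions are precisely the full-dimensional down-closed polytopes with rational facet normals.

We also bound the size of the network. A market given by $n$ packing constraints, with integer coefficients at most $a$, is approximated within a factor $1+\epsilon$ by a directed network of size $\exp(\mathrm{poly}(\log(kna),1/\epsilon))$. Exact realization can require exponential size: there are markets with fewer than $k$ constraints, all with 0/1 coefficients, that need $\exp(\Omega(k^{1/4}))$ vertices. The same markets show that the size must be exponential in a power of $1/\epsilon$.

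## 1 Introduction

Eisenberg and Gale [EG59] obtained the equilibrium of a linear Fisher market by maximizing $\sum_i m_i\log u_i$, where $m_i$ is the money of agent $i$ and $u_i$ her utility. Kelly [Kel97] used the same objective to model congestion control. In the resulting *capacity allocation market*, an agent is a source-sink pair and her utility is the flow she sends, over any paths she likes. At equilibrium every agent spends all her money on cheapest paths, and arcs with spare capacity are free.

Jain and Vazirani [JV10] placed both models in the class of *Eisenberg-Gale (EG) markets*, in which the feasible utilities form an arbitrary polytope with free disposal. Chakrabarty, Devanur and Vazirani [CDV06] showed that two network markets with two agents have rational equilibria, by proving this for every EG market with two agents. They also built directed two-commodity networks whose feasible region has exponentially many facets. In undirected networks, Hu's theorem [Hu63] allows only three nontrivial ones.

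These results treat network markets as special members of a larger class, and leave open how special they are. Does the combinatorics of flows restrict the trade-offs among the agents? We show that in directed networks it imposes nothing beyond rational facet normals.

### 1.1 Universality

Our first theorem realizes every EG market with rational coefficients as a capacity allocation market on an acyclic network. No agents are added, and no projection, translation or rescaling is applied. The two markets have the same feasible utilities, and hence the same equilibrium utilities for every vector of moneys.

In particular, each of the two markets treated in [CDV06] already comprises all such EG markets with two agents. Likewise, multicommodity flow scheduling, which is listed as a special case of polytope scheduling [IKM18, JLZ26], includes every rational rate polytope.

The converse direction is well known: flow regions are projections of polytopes with integer constraint matrices (see, e.g., [KM11]). Earlier results on what can be realized are of three kinds.

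- Particular markets or features were realized. Kelly and Vazirani [KV02] observed that flow markets include linear Fisher markets. Besides the example of [CDV06], Krauthgamer and Mosenzon [KM23] obtained unbounded facet slopes in undirected networks with six terminals.
- Itai [Ita78] and Ding, Kyng and Zhang [DKZ22] reduced linear programming to two-commodity flow, and De Loera and Onn [DO06] reduced it to three-way transportation. These reductions encode a linear system in the ways of meeting *one fixed* demand vector. They do not prescribe the set of feasible demand vectors.
- Kalai and Zemel [KZ82] realized every nonnegative totally balanced game as a flow game. Their theorem is similar in spirit, but it has one commodity and the players own the arcs.

If paths could be prescribed, we would use one arc for each constraint. The difficulty is that agents choose their own paths. Whenever two agents share an arc, each can continue along the path of the other and so avoid some of her constraints. Itai's reduction prevents this with demands that saturate certain arcs. We cannot do so, because any agent may send nothing.

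We instead split each constraint into many arcs. Each arc is labeled with a record, for every agent, of the constraints she has passed so far. The records rule out shortcuts. The task is then to let every agent load these arcs in exactly the same proportions, and the weights of the Shapley value [Sha53] achieve this. For a single constraint the construction resembles the grid of Saks, Samorodnitsky and Zosin [SSZ04].

### 1.2 The Size of the Network

The exact construction has exponential size, and we prove that this is unavoidable. The hard market has one agent for each line of an affine plane and one constraint for each point. We show that any network for it must keep records on many agents at once.

This obstruction disappears when a small constant error is allowed: quasi-polynomial size then suffices. Two ideas are combined.

- The agents move in nearly orthogonal directions in a space of logarithmic dimension, so one point records the progress of all of them. Direction vectors were used to exclude shortcuts by Hesse [Hes03] and by Chuzhoy and Khanna [CK09].
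- The constraints are visited along a binary tree, with a random offset at each level, so the distribution of the record hardly depends on which agent is moving. This borrows from the tree mechanism for private counting [DNPR10, CSS11].

## 2 Definitions and Results

A set $P\subseteq\mathbf R_+^k$ has *free disposal* if $u\in P$ and $0\le u'\le u$ imply $u'\in P$. Equilibrium utilities depend only on the moneys and the set of feasible utilities, so we identify a market with that set.

**Definition 2.1** An *EG market* with $k$ agents is a bounded polytope $P\subseteq \mathbf R_+^k$ that has free disposal, contains a positive vector, and is a projection of the solution set of finitely many linear inequalities with rational coefficients. The right-hand sides may be arbitrary reals. For positive moneys $m_i$, the *equilibrium utilities* maximize $\sum_i m_i\log u_i$ over $P$.

Eliminating the auxiliary variables and using free disposal, we can write every EG market as
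$$P(A,b)=\{u\in\mathbf R_+^k: Au\le b\}.$$
Here $b>0$, and $A=(a_{ri})$ is a nonnegative integer $n\times k$ matrix with no zero row or column. We assume this of $A$ and $b$ throughout, and write $\|A\|_1=\sum_{r,i}a_{ri}$. *Equilibrium prices* are numbers $p_r\ge0$, positive only on tight rows, with $m_i=u_i\sum_r a_{ri}p_r$ for all $i$.

**Definition 2.2** A *network* $N$ is a finite directed graph with positive arc capacities and pairs $(s_i,t_i)$, $i\in[k]$, such that $t_i\ne s_i$ is reachable from $s_i$. Its *region* $\mathcal R(N)$ is the set of $u\in\mathbf R^k_+$ such that fractional flows of value $u_i$ from $s_i$ to $t_i$ can be routed simultaneously.

**Theorem 2.1** *For $P\subseteq\mathbf R_+^k$, the following are equivalent.*

1. *$P$ is an EG market.*
2. *$P$ is the region of a network.*
3. *$P$ is the region of an acyclic network.*

*For $P=P(A,b)$, the acyclic network can be chosen with $2^{O(\|A\|_1)}$ arcs, with a graph that depends only on $A$, and with capacities linear in $b$.*

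Section 3 contains the proof. It also shows how equilibrium prices carry over to the network.

**Definition 2.3** A network $N$ *$\epsilon$-approximates* $P$ if $P\subseteq\mathcal R(N)\subseteq(1+\epsilon)P$.

**Theorem 2.2** *Let $A$ be an $n\times k$ matrix as above with entries at most $a$, and let $L=\log_2(4kna)$. For every $\epsilon\in(0,1)$, the market $P(A,b)$ is $\epsilon$-approximated by a network with $\exp(O(\epsilon^{-10}L^3\log L))$ arcs.*

The proof is in Section 4. This network may have cycles.

Some dependence on $a$ is necessary. Suppose a network with $E$ arcs $\frac12$-approximates $\{u\ge0: u_1+au_2\le a\}$. Routing one unit for agent 2 lowers the maximum flow of agent 1 by at most $E$, so $E\ge a/2$. Once utilities are normalized, however, the size can be bounded in terms of $k$ and $\epsilon$ alone.

**Corollary 2.3** *Let $U\subseteq\mathbf R_+^k$ be compact and convex, with free disposal and with $\max_{u\in U}u_i=1$ for all $i$. For every $\epsilon\in(0,\frac12)$, the set $U$ is $\epsilon$-approximated by a network with $\exp((k/\epsilon)^{O(1)})$ arcs.*

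**Proof:** Let $h_U(w)=\max_{u\in U}w\cdot u$ and $a=\lceil k/\epsilon\rceil$. Define $P$ by $u\ge0$ and the constraints $w\cdot u\le h_U(w)$ for all nonzero $w\in\{0,\dots,a\}^k$. Then $U\subseteq P$. If $u\in P$ and $w\ge0$ is a real vector with largest entry $a$, then
$$w\cdot u\le h_U(\lceil w\rceil)\le h_U(w)+k\le(1+\epsilon)h_U(w).$$
Hence $P\subseteq(1+\epsilon)U$. Apply Theorem 2.2 to $P$, and replace $\epsilon$ by $\epsilon/3$. ∎

For a prime power $q$, let the agents be the $k=q^2+q$ lines of the affine plane $\mathbf F_q^2$, and put
$$P_q=\Big\{u\ge0:\ \sum_{j\ni x}u_j\le1\ \text{ for all } x\in\mathbf F_q^2\Big\}.$$
This is a uniform utility allocation market in the sense of [JV10].

**Theorem 2.4** *Every network that $q^{-3}$-approximates $P_q$ has $\exp(\Omega(\sqrt q))$ vertices.*

We prove this in Section 5. It shows that exact realization may need $\exp(\Omega(k^{1/4}))$ vertices. It also shows that the exponent $10$ in Theorem 2.2 cannot be lowered below $1/6$.

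### 2.1 The Network Coding Market

In the network coding market of [JV10, CDV06], each source buys a fractional subgraph. Its utility is the largest value that it can send within this subgraph to each other terminal separately.

**Corollary 2.5** *Every EG market with two agents is a network coding market with two sources and no other terminals.*

**Proof:** In the network of Section 3, no arc enters a source or leaves a sink. Identify $t_1$ with $s_2$ and $t_2$ with $s_1$, and make all other vertices Steiner nodes. The simple paths from one terminal to the other are exactly the former $s_1$–$t_1$ and $s_2$–$t_2$ paths. So the feasible utilities do not change. ∎

### 2.2 Route Systems

Both of our constructions have the following form.

**Definition 2.4** A *route system* consists of:

- a finite set of *gates*, each with a *color* in $[n]$ and a weight $\mu(g)>0$, such that the weights of each color sum to at most $1$;
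- for each agent, a probability distribution on finitely many nonempty sequences of gates, called her *routes*.

Given $b$ and a number $M>0$, we turn a route system into a network. The gates become vertex-disjoint arcs, and a gate $g$ of color $r$ has capacity $Mb_r\mu(g)$. For every route of every agent $j$ we add arcs called *links*: from $s_j$ to the tail of the first gate, from the head of each gate to the tail of the next, and from the head of the last gate to $t_j$. The capacity of a link is the total capacity of all gates.

**Lemma 2.6** *Suppose that $\alpha,\alpha'>0$ satisfy the following for all $i$, $j$ and $r$.*

1. *Every $s_i$–$t_i$ path contains at least $\alpha Ma_{ri}$ gates of color $r$.*
2. *Each gate $g$ of color $r$ occurs at most $\alpha'Ma_{rj}\mu(g)$ times in expectation on the route of agent $j$.*

*Then the region of the network contains $P(A,b)/\alpha'$ and is contained in $P(A,b)/\alpha$.*

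**Proof:** The gates of color $r$ have total capacity at most $Mb_r$. By the first condition, every $u$ in the region therefore satisfies $\alpha\sum_ia_{ri}u_i\le b_r$.

Conversely, let $u\in P(A,b)/\alpha'$, and spread $u_j$ units over the routes of $j$ according to their probabilities. A gate $g$ of color $r$ carries at most $\alpha'M\mu(g)\sum_ja_{rj}u_j\le Mb_r\mu(g)$. A link carries no more than a gate adjacent to it. ∎

## 3 Universality of Capacity Allocation Markets

The flow LP shows that every region is an EG market. It therefore suffices to realize $P(A,b)$ by an acyclic network. Informally, agent $i$ must collect $a_{ri}$ tokens of color $r$ for each $r$. Every gate offers one token to each agent, and its label states which tokens she may hold on arrival.

**Gates.** Let $X_i$ consist of $a_{ri}$ distinct tokens of color $r$ for each $r$, together with one *blank* token. If $a_{ri}>0$, let $X_{ri}$ be the set of tokens of color $r$ in $X_i$. Otherwise let $X_{ri}$ consist of the blank. A gate of color $r$ is a tuple
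$$g=\big(r;\ (x_i,S_i)_{i\in[k]}\big),\qquad x_i\in X_{ri},\quad S_i\subseteq X_i\setminus\{x_i\}.$$
Put
$$\omega_i(S)=\frac{|S|!\,(|X_i|-1-|S|)!}{|X_i|!},\qquad \mu(g)=\prod_{i=1}^k\frac{\omega_i(S_i)}{|X_{ri}|}.$$
For $x\notin S$, the number $\omega_i(S)$ is the probability that $S$ is the set of predecessors of $x$ in a uniformly random order of $X_i$. Thus $\omega_i$ is a probability distribution on the subsets of $X_i\setminus\{x\}$, and the weights of each color sum to $1$.

**Routes.** Agent $j$ orders $X_j$ uniformly at random. Let $x_j^1,x_j^2,\dots$ be her non-blank tokens in this order. Let $r_t$ be the color of $x_j^t$, and let $S_j^t$ be the set of all its predecessors, which may include the blank. Independently for each $i\ne j$, she does the following.

- She chooses $x_i^t\in X_{r_ti}$ uniformly, independently for each $t$.
- She chooses $S_i^1\subseteq X_i\setminus\{x_i^1\}$ with distribution $\omega_i$.
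- She obtains $S_i^{t+1}$ from $S_i^t$ by applying the permutation of $X_i$ that exchanges $x_i^t$ and $x_i^{t+1}$. This is the identity if the two tokens coincide.

By induction $x_i^t\notin S_i^t$. The $t$-th gate of her route is $(r_t;(x_i^t,S_i^t)_{i\in[k]})$. We form the network with $M=1$.

**Lemma 3.1** *The network is acyclic, and every $s_i$–$t_i$ path contains at least $a_{ri}$ gates of color $r$.*

**Proof:** Between consecutive gates on a route of $j$, the size of $S_j$ increases and the other sizes do not change. So $\sum_i|S_i|$ increases along every link between gates, and there is no cycle.

Fix $i$, and consider a link from a gate $g$ to a gate $g'$. Whichever agent's route created this link, every non-blank token of $S_i(g')$ lies in $S_i(g)\cup\{x_i(g)\}$. At the first gate of an $s_i$–$t_i$ path, $S_i$ contains no non-blank token. At the last gate, $S_i\cup\{x_i\}$ contains all of them. Hence each non-blank token equals $x_i(g)$ for some gate $g$ on the path. That gate has the color of the token, and distinct tokens need distinct gates. ∎

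**Lemma 3.2** *A gate $g$ of color $r$ occurs exactly $a_{rj}\mu(g)$ times in expectation on the route of $j$.*

**Proof:** If $a_{rj}=0$, the route has no gate of color $r$. Otherwise $g=(r;(x_i,S_i)_i)$ can occur only at the step $t$ with $x_j^t=x_j$. At that step, $S_j^t=S_j$ with probability $\omega_j(S_j)$.

Condition on the order of $X_j$. The pairs $(x_i^t,S_i^t)$ for $i\ne j$ are then independent, and $x_i^t$ is uniform in $X_{ri}$. Condition further on $x_i^1,x_i^2,\dots$. The set $S_i^t$ is now the image of $S_i^1$ under a fixed permutation that takes $x_i^1$ to $x_i^t$. Since $\omega_i$ depends only on cardinality, $S_i^t$ has distribution $\omega_i$ on the subsets of $X_i\setminus\{x_i^t\}$. The required expectation is therefore
$$\omega_j(S_j)\prod_{i\ne j}\frac{\omega_i(S_i)}{|X_{ri}|}=a_{rj}\,\mu(g).\qquad∎$$

**Proof of Theorem 2.1** Lemma 2.6 with $\alpha=\alpha'=1$ shows that the region is $P(A,b)$. There are at most $n\prod_i|X_i|2^{|X_i|}=2^{O(\|A\|_1)}$ gates, and the number of links is at most the square of the number of vertices. The graph does not depend on $b$, and the capacities are linear in $b$. ∎

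Prices transfer as well. Given equilibrium utilities $u$ and prices $p_r$, charge $p_r$ on each gate of color $r$ and nothing on links. Send $u$ along the routes. By Lemma 3.1 the routes of $i$ are cheapest paths, of cost $\sum_ra_{ri}p_r$. By Lemma 3.2 the gates of color $r$ are saturated exactly when row $r$ is tight. These are Kelly's equilibrium conditions.

## 4 Approximation by Networks of Quasi-Polynomial Size

To prove Theorem 2.2, it suffices to satisfy Lemma 2.6 with $\alpha=1-O(\epsilon)$ and $\alpha'=1+O(\epsilon)$. We can then scale the capacities and divide $\epsilon$ by a constant. We may assume that $1/\epsilon$ is a sufficiently large integer. By repeating rows, we may also assume that $n=2^h$ with $h\ge1$. All implied constants are absolute.

In place of sets of tokens, a gate will record one point of a low-dimensional lattice for each color. Agent $j$ pushes all these points in her own direction, and passes gates of color $r$ while she pushes point $r$. Her pushes make no progress for anyone else.

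### 4.1 The Construction

**Directions.** Let $B=\epsilon^{-4}$, $d=\lceil4B^2\ln(2k)\rceil$ and $D=d+1$. Choose $w_1,\dots,w_k\in\{\pm1\}^d$ with $\langle w_i,w_j\rangle\le d/B$ for $i\ne j$. By Hoeffding's inequality, random vectors have this property with positive probability.

A *position* is a point $y=(z,t)\in\mathbf Z^d\times\mathbf Z$, and $\|\cdot\|$ denotes the maximum norm. Put
$$\varphi_i(z,t)=\langle w_i,z\rangle/d-t,\qquad \beta_j=(Bw_j,1),\qquad \theta=(0,1).$$
Then
$$\varphi_j(\beta_j)=B-1,\qquad \varphi_i(\beta_j)\le0\ \ (i\ne j),\qquad\varphi_i(\theta)=-1,\qquad|\varphi_i(y)|\le2\|y\|.\tag{1}$$

**Scales.** Let $\psi$ and $\Psi$ be the standard normal density and distribution function. Define
$$Q=\Big\lceil\frac1{\epsilon\,\psi(1/\epsilon)}\Big\rceil,\qquad K=\frac{4h^2BD}{\epsilon},\qquad\Lambda_l=\frac{aQ}{\epsilon}K^l,\qquad W_l=\frac{\Lambda_l}{4h}=\frac{hBD}{\epsilon}\Lambda_{l-1},$$
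$$S=B\Lambda_h,\qquad\sigma=Sd/\epsilon^4,\qquad T=\epsilon^2\sigma,\qquad M=\frac{QK^h\sigma}{S}=\frac{Q\sigma}{B\Lambda_0}.$$
A route has $2\sigma/(\epsilon S)$ *rounds*, numbered from $0$. For round $\rho$, put
$$c_\rho=-\sigma/\epsilon+\rho S,\qquad Q_\rho=\lceil Q\psi(c_\rho/\sigma)\rceil.$$
Since $|c_\rho|\le\sigma/\epsilon$, we have $Q_\rho\le(1+\epsilon)Q\psi(c_\rho/\sigma)\le Q$. For the same reason,
$$\psi(c/\sigma)=(1\pm O(\epsilon))\,\psi(c_\rho/\sigma)\quad\text{whenever }|c-c_\rho|=O(\epsilon^2\sigma).\tag{2}$$

**Routes.** A *configuration* $Y$ assigns a position $Y_r$ to every color $r$. Agent $j$ starts with all colors at the position
$$y^0=\big(\lfloor\zeta+(c_0+U)w_j\rfloor,\ t^0\big),$$
where the floor is taken coordinatewise. The three random quantities are independent and are distributed as follows.

- $U$ is uniform in $[0,S/\epsilon]$.
- $t^0$ is uniform in $\{0,\dots,T-1\}$.
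- $\zeta$ is a centered Gaussian vector in the hyperplane $w_j^\perp$, with variance $\sigma^2d$ in each direction, conditioned on $\|\zeta\|_2\le\sigma d/\epsilon$. By Markov's inequality this event has probability at least $1-\epsilon^2$.

Regard the colors as the leaves of a complete binary tree of height $h$. In each round, agent $j$ calls the following procedure at the root.

> **Algorithm 1:** $\mathrm{Push}(v)$, for agent $j$ in round $\rho$. On entry, all leaves below $v$ have the same position.
>
> **If $v$ is a leaf $r$:** add $\Lambda_0\beta_j$ to $Y_r$. If $a_{rj}=0$, do this in one move. Otherwise do it in $a_{rj}Q_\rho$ *paid steps*, each adding $\lambda\beta_j$ for a positive integer $\lambda\le(1+\epsilon)\Lambda_0/(a_{rj}Q_\rho)$.
>
> **If $v$ has height $l\ge1$:**
> 1. Choose a fresh uniform $\xi\in2W_l\theta+\{0,\dots,W_l-1\}^D$. Add $\xi$ to the position of every leaf below the right child.
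> 2. Repeat $K$ times: call Push on the left child, then on the right child.
> 3. The leaves below the left child are now at some $y'$, and those below the right child are at $y'+\xi$. Move all of them to $y'+4W_l\theta$.

Suitable step sizes $\lambda$ exist because $a_{rj}Q_\rho\le\epsilon\Lambda_0$, and we fix them deterministically. All moves other than paid steps are called *free*.

A paid step of color $r$, taken from configuration $Y$, appends the gate $(r,Y)$ to the route. The gates of the system are all pairs that can occur in this way. The name of a gate does not include the agent or the round.

**Observation 4.1** *A call at height $l$ moves every leaf below it by the same deterministic vector $\delta_l=\Lambda_l(\beta_j+\frac lh\theta)$, whose norm is $B\Lambda_l$. During the call these leaves stay within distance $2B\Lambda_l$ of their initial position.*

Both statements follow by induction on $l$. For the first, $\delta_l=K\delta_{l-1}+4W_l\theta$; this induction also justifies the assertion in line 3. For the second, $3W_l+(K-1)B\Lambda_{l-1}+2B\Lambda_{l-1}\le2B\Lambda_l$.

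In particular, during round $\rho$ every position has the form
$$y^0+\rho\,(Sw_j,\,2\Lambda_h)+e,\qquad\|e\|\le2S.\tag{3}$$
We have $2\Lambda_h\rho\le4\epsilon T$ and $S\le\epsilon^2T$. So the last coordinate of every position lies in a fixed interval $I$ of $(1+O(\epsilon))T$ integers. Moreover, on a route of $j$,
$$\varphi_j(Y_r)=c_\rho\pm O(\epsilon^2\sigma)\quad\text{for all $r$, throughout round }\rho.\tag{4}$$

**Lemma 4.1** *Every $s_i$–$t_i$ path contains at least $(1-O(\epsilon))Ma_{ri}$ gates of color $r$.*

**Lemma 4.2** *There are weights $\mu$, summing to at most $1$ in each color, such that a gate $g$ of color $r$ occurs at most $(1+O(\epsilon))Ma_{rj}\mu(g)$ times in expectation on the route of any agent $j$. The number of gates is at most $n(\sigma d/\epsilon)^{O(Dh)}$.*

**Proof of Theorem 2.2** The two lemmas give the hypotheses of Lemma 2.6. For the size, note that $D=O(\epsilon^{-8}L)$, $h=O(L)$, and
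$$\log(\sigma d/\epsilon)=O(h\log K+\log a+\log Q)=O(\epsilon^{-2}L\log L).\qquad∎$$

### 4.2 Proof of Lemma 4.1

Fix $i$ and $r$ with $a_{ri}>0$. Define the potential
$$\pi(Y)=Ma_{ri}\,\Psi(\varphi_i(Y_r)/\sigma),$$
and consider a route of any agent $j$.

By (1), the vector in line 1 satisfies $-4W_l\le\varphi_i(\xi)\le0$. Hence lines 1 and 3 do not increase $\pi$. A move at a leaf can increase $\pi$ only if the leaf is $r$ and $j=i$, and then it is a paid step. By (1), (2) and (4), the increase is at most
$$Ma_{ri}\cdot\frac{B}{\sigma}\cdot\frac{(1+\epsilon)\Lambda_0}{a_{ri}Q_\rho}\cdot(1+O(\epsilon))\,\psi(c_\rho/\sigma)\le1+O(\epsilon).$$

Consequently, for every link from a gate $(r',Y)$ to a gate $(r'',Y')$, the difference $\pi(Y')-\pi(Y)$ is at most $1+O(\epsilon)$ if $r'=r$. It is at most $0$ otherwise. The same bounds hold if $(r',Y)$ is the last gate of a route and $Y'$ is the final configuration of that route.

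By (4), a route of $i$ starts with potential at most $\epsilon Ma_{ri}$, and this bound still holds at its first gate. It ends with potential at least $(1-\epsilon)Ma_{ri}$. An $s_i$–$t_i$ path begins with the first gate of some route of $i$ and ends with the last gate of some route of $i$. Summing the increases along the path proves the lemma. ∎

### 4.3 Proof of Lemma 4.2

**Coordinates and weights.** During a paid step of color $r$, a call is in progress at each ancestor $v_1,\dots,v_h$ of $r$, where $v_l$ has height $l$. Put $v_0=r$. All leaves below the sibling of $v_{l-1}$ have a common position $y_l$. The gate is therefore determined by $r$, by $Y_r=(z,t)$, and by the *offsets* $o_l=y_l-Y_r$ for $1\le l\le h$.

Fix an agent $j$, a round $\rho$, and one of the $K^ha_{rj}Q_\rho$ paid steps of color $r$ in that round. The order of calls and steps is deterministic. Let $\xi_l$ be the vector chosen by the call in progress at $v_l$. Completed calls have deterministic effect, so the gate is a function of the independent variables $y^0,\xi_1,\dots,\xi_h$.

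Suppose the current call at $v_{l-1}$ began at position $y$. If $v_{l-1}$ is a left child, then $y_l=y+\xi_l$. Otherwise $y_l=y-\xi_l+\delta_{l-1}$. Also, $Y_r-y$ depends only on $\xi_1,\dots,\xi_{l-1}$. By Observation 4.1,
$$o_l=\pm\xi_l+e_l(\xi_1,\dots,\xi_{l-1}),\qquad\|e_l\|\le3B\Lambda_{l-1},\tag{5}$$
where the sign depends only on $r$ and $l$. Thus $o_l$ lies in a box $O_{r,l}$ of $(W_l+6B\Lambda_{l-1})^D$ lattice points. This box is the same for all agents, rounds and steps.

Let $\gamma$ be the density of the centered Gaussian on $\mathbf R^d$ with variance $\sigma^2d$ in each direction. Let $\bar\gamma(z)$ be its integral over $z+[0,1)^d$. Define
$$\mu(g)=\frac{\bar\gamma(z)}{|I|\,\prod_l|O_{r,l}|}.$$
These weights sum to at most $1$ in each color.

**The offsets.** By (5), the map from $(\xi_l)_l$ to $(o_l)_l$ is triangular and hence injective. Any given list of offsets therefore has probability at most
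$$\prod_lW_l^{-D}=\frac{(1+6\epsilon/(hD))^{hD}}{\prod_l|O_{r,l}|}\le\frac{1+O(\epsilon)}{\prod_l|O_{r,l}|}.\tag{6}$$

**The position.** Condition on the offsets. This fixes the vector $e$ in (3) and leaves the distribution of $y^0$ unchanged. The coordinates $z$ and $t$ are then independent, and each value of $t$ has probability at most $1/T\le(1+O(\epsilon))/|I|$.

We have $z=\lfloor x\rfloor+e'$, where $x=\zeta+(c_\rho+U)w_j$ and $e'$ consists of the first $d$ coordinates of $e$. Under $\gamma$, the quantity $\langle w_j,x\rangle/d$ is normal with variance $\sigma^2$ and is independent of the component of $x$ in $w_j^\perp$. Our $x$ differs in that this quantity is uniform on $[c_\rho,c_\rho+S/\epsilon]$ and the other component is truncated. By (2), the density of $x$ is thus at most
$$(1+O(\epsilon))\,\frac{\epsilon\sigma}{S\,\psi(c_\rho/\sigma)}\,\gamma(x).$$

On its support, $\|x\|_2\le3\sigma d/\epsilon$. Moving such a point by at most $3S$ in each coordinate changes $\ln\gamma$ by $O(S\sqrt d/(\epsilon\sigma))=O(\epsilon)$. So a given $z$ has conditional probability at most
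$$(1+O(\epsilon))\,\frac{\epsilon\sigma}{S\,\psi(c_\rho/\sigma)}\,\bar\gamma(z).\tag{7}$$
The probability is zero unless $c_\rho-3S\le\langle w_j,z\rangle/d\le c_\rho+S/\epsilon+3S$. For a given $z$, this holds in at most $1/\epsilon+7$ rounds.

**Summation.** Round $\rho$ has at most $(1+\epsilon)K^ha_{rj}Q\psi(c_\rho/\sigma)$ paid steps of color $r$. Combining (6), (7) and the bound for $t$, the expected number of occurrences of $g$ is at most
$$(1+O(\epsilon))\Big(\frac1\epsilon+7\Big)K^ha_{rj}Q\,\frac{\epsilon\sigma}{S}\,\mu(g)=(1+O(\epsilon))\,Ma_{rj}\,\mu(g).$$
Finally, a gate is specified by its color and by $D(h+1)$ integers of absolute value $O(\sigma d/\epsilon)$. This bounds the number of gates. ∎

## 5 A Market That Needs an Exponentially Large Network

We now prove Theorem 2.4. Throughout, $q$ is large and $N$ is a network with vertex set $V$ and capacities $c_e$ that $q^{-3}$-approximates $P_q$.

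**Proof sketch:** LP duality assigns to every arc a measure of the progress of each agent. Along a path of agent $j$, her own progress rises from $0$ to $1$, and that of the others can hardly rise. The geometry of the plane implies that on average it can hardly fall either. We then take a random walk that follows $\Theta(\sqrt q)$ agents in turn. Its first and last arcs reveal much about which agents were followed, and this is possible only if there are many arcs.

### 5.1 Lengths and Progress

For each point $x$ of the plane, LP duality gives arc lengths $\ell^x\ge0$ with
$$\sum_ec_e\ell_e^x\le1+q^{-3},\qquad \mathrm{dist}_x(s_j,t_j)\ge1\quad\text{for all lines }j\ni x.$$
Here $\mathrm{dist}_x$ is distance under $\ell^x$. We may assume that there are no parallel arcs and that all lengths are at most $1$.

Subdivide each arc into $q^2$ arcs, one for each point $x$, and place its $\ell^x$-length on that piece. Every arc $e$ now has a *color* $x(e)$ and a length $\ell_e\le1$, and $\ell^x$ is the restriction of $\ell$ to color $x$. The number $E$ of arcs is at most $q^2|V|^2$.

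The *excess* of an $s_j$–$t_j$ path $\gamma$ is $\sum_x(\ell^x(\gamma)-\mathbf 1[x\in j])$. Every term of this sum is nonnegative. A parallel class of lines covers each point once, so its indicator vector lies in $P_q$ and can be routed. The resulting unit flows define a random path for each line of the class. Their expected excesses sum to at most $q^2\cdot q^{-3}=1/q$.

Do this for every parallel class, and condition each path on having excess at most $1$. By Markov's inequality, we obtain for each line $j$ a random path of excess at most $1$ that contains each arc $e$ with probability at most $c_e/(1-1/q)$.

Given such a path $\gamma$ of $j$, assign consecutive subintervals of $[0,1]$ to its arcs with colors in $j$, in their order along $\gamma$. An arc $e$ of color $x$ receives an interval of length $\ell_e/(q\,\ell^x(\gamma))$. Each color of $j$ then occupies measure exactly $1/q$. Write $\gamma(\tau)$ for the arc whose interval contains $\tau$.

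The *progress* of line $i$ at an arc $e$ with tail $v$ is
$$g_i(e)=\frac1q\sum_{x\in i}\min\{1,\mathrm{dist}_x(s_i,v)\}\in[0,1].$$

**Lemma 5.1** *For each of these paths $\gamma$ of $j$:*

*(a) $|g_j(\gamma(\tau))-\tau|\le2/q$ for all $\tau$;*

*(b) $g_i(\gamma(\tau'))\le g_i(\gamma(\tau))+2/q$ for all $i\ne j$ and $\tau\le\tau'$.*

**Proof:** (a) Let $v$ be the tail of $\gamma(\tau)$. For $x\in j$, let $\lambda_x$ be the $\ell^x$-length of $\gamma$ up to $v$, and let $\epsilon_x=\ell^x(\gamma)-1$. Since $\mathrm{dist}_x(s_j,t_j)\ge1$, both $\min\{1,\mathrm{dist}_x(s_j,v)\}$ and $\lambda_x/\ell^x(\gamma)$ lie in $[\lambda_x-\epsilon_x,\lambda_x]$. As $\sum_x\epsilon_x\le1$, the progress of $j$ is within $1/q$ of the left end of the interval containing $\tau$. That interval has length at most $1/q$.

(b) Two lines share at most one point and the excess is at most $1$. Hence $\sum_{x\in i}\ell^x(\gamma)\le2$, and the triangle inequality gives the claim. ∎

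Let $\mu^x$ be the distribution on arcs of color $x$ proportional to $c_e\ell_e$. For a random path $\gamma$ of $j\ni x$ and uniform $\tau$, let $\nu_j^x$ be the distribution of $\gamma(\tau)$ given that its color is $x$. Then $\nu_j^x(e)\le c_e\ell_e/(1-1/q)$, and hence $(1-2/q)\nu_j^x\le\mu^x$.

Define the *observed arc* at $\tau$ as follows. With probability $1-2/q$ it is $\gamma(\tau)$. Otherwise it is drawn from the distribution $\frac q2\big(\mu^x-(1-\frac2q)\nu_j^x\big)$, where $x$ is the color of $\gamma(\tau)$. Given $j$ and $x$, the observed arc has distribution exactly $\mu^x$.

Our basic experiment chooses a uniform line $j$, a random path $\gamma$ of $j$, and independent uniform $\tau,\tau'\in[0,1]$. It then independently observes arcs $e$ at $\tau$ and $e'$ at $\tau'$. The experiment is symmetric under exchanging $(\tau,e)$ with $(\tau',e')$, and it has the following property.

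> $(\ast)$ Given $e$, the line $j$ is uniform among the $q+1$ lines through $x(e)$. Given $e$ and $j$, the point $x(e')$ is uniform on $j$.

**Lemma 5.2** *There is an absolute constant $C$ such that, with $\eta=C/\sqrt q$,*
$$\mathbf E\,|g_i(e)-g_i(e')|\le\eta$$
*both when $i$ is a freshly chosen uniform line and when $i$ is a freshly chosen uniform line through $x(e)$.*

**Proof of Theorem 2.4** Let $T=\lfloor1/(24\eta)\rfloor$. Generate $e_0,j_1,e_1,\dots,j_T,e_T$ as follows. The arc $e_0$ is distributed as $e$. Given the past, $(j_s,e_s)$ is distributed as $(j,e')$ conditioned on $e=e_{s-1}$. By the symmetry of the experiment, this sequence is stationary and has the same distribution as its reverse. By $(\ast)$, given $e_t$, the later lines and colors form a simple random walk from $x(e_t)$ on the point-line incidence graph. So do the earlier ones, read backwards.

Two steps of this walk keep the current point with probability $1/(q+1)$, and otherwise replace it by a uniform point. Hence for $s\le t$, the distribution of $j_s$ given $e_t$ is a mixture of the two distributions in Lemma 5.2, with weights depending only on $t-s$. Moreover, $j_s$ and $e_{t+1}$ are independent given $e_t$. Thus
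$$\mathbf E\,|g_{j_s}(e_{t+1})-g_{j_s}(e_t)|\le\eta$$
for $t\ge s$. By reversal, the same holds for $t\le s-2$. For $t=s-1$, Lemma 5.1(a) shows that this expectation is $\mathbf E|\tau-\tau'|\pm O(1/q)=\frac13\pm O(1/q)$.

For a function $f$ from the lines to $[0,1]$, with average $\bar f$, put
$$Z(f)=\sum_{s=1}^T\big(f(j_s)-\bar f-1/q\big).$$
Consider the random function $f^*(i)=|g_i(e_T)-g_i(e_0)|$. The triangle inequality gives $\mathbf E f^*(j_s)\ge\frac13-T\eta-O(1/q)$ and $\mathbf E\,\overline{f^*}\le T\eta$. Therefore $\mathbf E Z(f^*)\ge T/5$.

Now let $f$ be fixed. The line $j_1$ is uniform. Given $j_1,\dots,j_{s-1}$, the line $j_s$ equals $j_{s-1}$ with probability $1/(q+1)$, and it equals any other line with probability at most $1/k$. So each term of $Z(f)$ has nonpositive conditional expectation and ranges over an interval of length $1$. Hoeffding's lemma gives $\mathbf E\exp Z(f)\le\exp(T/8)$.

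The function $f^*$ is determined by $(e_0,e_T)$, so it takes at most $E^2$ values. By Jensen's inequality,
$$\exp(T/5)\le\mathbf E\exp Z(f^*)\le E^2\exp(T/8).$$
Hence $q^2|V|^2\ge E\ge\exp(3T/80)=\exp(\Omega(\sqrt q))$. ∎

### 5.2 Proof of Lemma 5.2

The idea is that an agent's own progress, averaged over the lines through the current color, is close to the average progress of all agents. The latter therefore cannot be negatively correlated with time by much, and so it cannot fall by much.

Let $G(e)$ be the average of $g_i(e)$ over all lines. Let $G_y(e)$ be the average over the lines through $y$, and put $H(e)=G_{x(e)}(e)$. All quantities below are bounded, so replacing $e,e'$ by $\gamma(\tau),\gamma(\tau')$ changes their expectations by $O(1/q)$.

**Claim 1** $\mathbf E\,(G_{x(e')}(e)-G(e))^2\le2/q$.

**Proof:** The point-line incidence matrix $A$ satisfies $AA^{\mathsf T}=qI+J$, where $J$ is the all-ones matrix. Its top singular vectors are constant, and its other singular values are at most $\sqrt q$. Applying $A$ to the vector $(g_i(e)-G(e))_i$, whose entries sum to zero, gives
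$$\sum_y(G_y(e)-G(e))^2\le\frac{qk}{(q+1)^2}\le q.$$
By $(\ast)$, given $e$, the point $x(e')$ equals $x(e)$ with probability $1/q$. It equals each other point with probability $1/k$. The expectation is thus at most $1/q+q/k$. ∎

**Claim 2** $\mathbf E\,(H(e)-G(e))^2=O(q^{-1/2})$.

**Proof:** Fix $j$ and $\gamma$, and put
$$\Gamma(\tau)=G(\gamma(\tau)),\qquad\Delta(\sigma,\tau)=G_{x(\gamma(\sigma))}(\gamma(\tau))-\Gamma(\tau).$$
We must bound $\mathbf E\int_0^1\Delta(\sigma,\sigma)^2\,d\sigma$. Claim 1 gives $\mathbf E\iint\Delta^2=O(1/q)$.

The line $j$ has weight at most $1/q$ in each average. So by Lemma 5.1(b), neither $\Gamma$ nor any $G_y(\gamma(\cdot))$ rises by more than $3/q$ from one time to a later one. Let $\delta=q^{-1/2}$. For $\sigma\in[\delta,1-\delta]$, put
$$\kappa(\sigma)=\Gamma(\sigma-\delta)-\Gamma(\sigma+\delta)+9/q\in[0,2].$$
Whenever $\sigma-\delta\le\tau_1\le\sigma\le\tau_2\le\sigma+\delta$, we obtain
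$$\Delta(\sigma,\tau_2)-\kappa(\sigma)\le\Delta(\sigma,\sigma)\le\Delta(\sigma,\tau_1)+\kappa(\sigma).$$
Hence $\Delta(\sigma,\sigma)^2\le2\Delta(\sigma,\tau_1)^2+2\Delta(\sigma,\tau_2)^2+2\kappa(\sigma)^2$. Averaging over $\tau_1$ and $\tau_2$ yields
$$\Delta(\sigma,\sigma)^2\le\frac2\delta\int_0^1\Delta(\sigma,\tau)^2\,d\tau+4\kappa(\sigma).$$
The integral of $\kappa$ over $[\delta,1-\delta]$ telescopes and is at most $2\delta+9/q$. The remaining values of $\sigma$ contribute at most $2\delta$. The total expectation is $O(1/(q\delta)+\delta)=O(q^{-1/2})$. ∎

We can now finish the proof. Let $\chi$ be the sign of $\tau'-\tau$. It has mean $0$, and its conditional mean given $(j,\gamma,\tau,e)$ is $1-2\tau$. By Lemma 5.1(a), we may replace $\tau$ by $g_j(e)$ at a cost of $O(1/q)$. By $(\ast)$, the conditional mean of $g_j(e)$ given $e$ is $H(e)$. So for any function $F$ from the arcs to $[0,1]$,
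$$\mathbf E[\chi F(e)]=-2\,\mathbf E\big[(H(e)-\tfrac12)(F(e)-\tfrac12)\big]\pm O(1/q)\le\tfrac12\mathbf E\,(H(e)-F(e))^2+O(1/q).$$
The inequality uses $-4\alpha\beta\le(\alpha-\beta)^2$. Take $F=H$ and $F=G$, and apply Claim 2 and symmetry. Each of
$$\mathbf E[\chi H(e)],\qquad\mathbf E[\chi G(e)],\qquad\mathbf E[-\chi G(e')]\tag{8}$$
is then at most $O(q^{-1/2})$.

For either distribution of $i$, we have $i=j$ with probability at most $1/q$. Lemma 5.1(b) therefore gives
$$\mathbf E\,|g_i(e)-g_i(e')|\le\mathbf E\big[\chi\,(g_i(e)-g_i(e'))\big]+O(1/q).$$
If $i$ is uniform, the expectation on the right is $\mathbf E[\chi(G(e)-G(e'))]$, and (8) bounds it. If $i$ is uniform among the lines through $x(e)$, it is $\mathbf E[\chi(H(e)-G_{x(e)}(e'))]$. By Claim 1, symmetry and the Cauchy-Schwarz inequality, replacing $G_{x(e)}(e')$ by $G(e')$ costs $O(q^{-1/2})$. Then (8) applies again. ∎

## 6 Discussion

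By Theorem 2.1, directed capacity allocation markets and EG markets with rational coefficients form one class, for every number of agents. Any statement about equilibrium utilities that holds for all directed networks with $k$ pairs, regardless of their size, thus holds for all these markets with $k$ agents. A stronger statement must use something more, such as a common source, undirected edges, or a bound on the size. Theorem 2.4 shows that a bound on the size is a real restriction, even among markets with short descriptions.

Three questions remain open.

1. For fixed $\epsilon$, can the size in Theorem 2.2 be made polynomial in $k$, $n$ and $a$?
2. Our lower bound lets the number of agents grow. For fixed $k\ge3$, does every $P(A,b)$ have an exact realization of size polynomial in $\|A\|_1$?
3. Hu's theorem shows that undirected networks are not universal. Which polytopes are the regions of undirected networks with three source-sink pairs?
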